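# Volatility lulls and the rate of drift estimation for the Graph Ornstein-Uhlenbeck process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the Fisher information of the volatility-modulated Graph Ornstein-Uhlenbeck (GrOU) process is finite, and how fast the drift can be learnt when it is not. For an arbitrary positive semidefinite Ornstein-Uhlenbeck volatility, we compute the tail exponent of the inverse volatility matrix in every direction. The smallest exponent $\alpha_*$ is a ratio of a jump rate to a mean-reversion rate. When the signal has a non-degenerate jump component, the classical $\sqrt T$ central limit theorem holds if and only if $\alpha_*>1$. Below this threshold the maximum likelihood estimator is faster, even if all noises have light tails. We find the optimal rate exponent of every linear contrast and show that it depends on the graph. The self-normalised estimator is asymptotically standard normal in all regimes. For full-rank compound Poisson volatility, we obtain local asymptotic mixed normality with an operator-stable information.

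**Keywords:** Ornstein-Uhlenbeck processes, stochastic volatility, matrix subordinator, maximum likelihood estimator, graphical modelling, local asymptotic mixed normality.

## 1 Introduction

Ornstein-Uhlenbeck (OU) processes are used both for mean-reverting signals and for their random volatility (Barndorff-Nielsen and Shephard 2001, Pigorsch and Stelzer 2009). Courgeau and Veraart (2020a) combine the two uses on a network. Their Graph Ornstein-Uhlenbeck (GrOU) process has a drift matrix constrained by a graph. In their Section 6, its Brownian noise is modulated by a positive semidefinite OU (PSOU) process $\Sigma_t$. They conclude from ergodicity that their central limit theorems (CLTs) for the maximum likelihood estimator (MLE) remain valid given the volatility.

The conditional likelihood, however, weights the data by $\Sigma_t^{-1}$, and this weight need not be integrable. During a long lull in its jumps, the volatility decays exponentially while the jumps of the signal keep the nodes moving. The drift is then seen almost without noise. We therefore ask: *when is the Fisher information finite, and how fast can the drift be learnt when it is not?*

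Later likelihood theory for GrOU processes keeps the Brownian covariance constant and obtains the rate $\sqrt T$ (Courgeau and Veraart 2020b, Chen and Veraart 2026). Gushchin, Pavlyukevich and Ritsch (2019) find faster rates and stable information for a scalar OU process, but these are caused by jumps of infinite variance. A non-integrable inverse also changes the rates for the parameters of square-root and Wishart diffusions themselves (Overbeck 1998, Alfonsi, Kebaier and Rey 2016).

On the probabilistic side, the lower tail of $\Sigma_0$ is classical in dimension one (Sato and Yamazato 1978). In higher dimension, Pigorsch and Stelzer (2009) give sufficient conditions for invertibility. The closest quantitative work concerns Kalman filters with randomly arriving measurements, whose error covariance plays the role of $\Sigma_t^{-1}$ (Micheli and Jordan 2002, Park and Sahai 2013). In particular, Marelli, Sui, Rohr and Fu (2018) give a spectral criterion for a finite first moment, in discrete time, for finitely many measurement matrices and away from the critical case. We know of no earlier answer to the question above.

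First, we compute the tail exponent of $r^\top\Sigma_0^{-1}r$ for every vector $r$. The mean-reversion matrix may have complex eigenvalues and Jordan blocks, and the jumps may have any ranks and any distribution. We deduce exactly which moments of $\|\Sigma_0^{-1}\|$ are finite, the critical one included.

Second, when the signal has a non-degenerate jump component, we show that the $\sqrt T$ CLT holds precisely when the smallest exponent exceeds one. The conclusion of Courgeau and Veraart thus needs this additional condition. Its self-normalised version, on the other hand, is true in all regimes.

Then, we determine the optimal rate exponent of every contrast. The graph affects the rate and not only the variance. In the generic case, the fewer nodes a given node influences, the faster its influence can be estimated.

Finally, for full-rank compound Poisson volatility, we identify the exact normalisation and the limit experiment.

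Section 2 presents the model and its likelihood, and Section 3 studies the inverse volatility. Section 4 contains the asymptotic theory of the MLE, and Section 5 the exact limit. The longer proofs are in the Appendix.

## 2 The volatility-modulated GrOU process

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm on $\mathbb C^d$, $\|\cdot\|$ for the operator norm and $\langle H,H'\rangle=\operatorname{tr}(H^\top H')$ for the inner product of real matrices. The order $\preceq$ is that of quadratic forms, and $u^*=\bar u^\top$. For a symmetric operator $\mathcal I$ on a space of matrices, we set $\mathcal I[H]=\langle H,\mathcal IH\rangle$. Positive constants $c,C$ may change from line to line. An event holds *with high probability* (w.h.p.) if its probability tends to one as $T\to\infty$.

### 2.2 The model

Let $Q$ and $V$ be real $d\times d$ matrices whose eigenvalues have positive real parts. We consider the stationary solution of

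$$dY_t=-QY_t\,dt+\Sigma_t^{1/2}dW_t+dJ_t,\qquad d\Sigma_t=-(V\Sigma_t+\Sigma_tV^\top)\,dt+dL_t. \tag{1}$$

The two-sided processes $W,J,L$ are independent. Here $W$ is a standard Brownian motion and $J$ is a pure-jump Lévy process. The process $L$ is a matrix subordinator with drift $\gamma\succeq0$ and Lévy measure $\nu$, carried by the non-zero positive semidefinite matrices, with $\int\log(1+\|X\|)\,\nu(dX)<\infty$. This is the model of Courgeau and Veraart (2020a, Section 6), with the time change of $J$ taken to be the identity.

We have $Y=F+Z$, where

$$F_t=\int_{-\infty}^te^{-(t-s)Q}\Sigma_s^{1/2}dW_s,\qquad Z_t=\int_{-\infty}^te^{-(t-s)Q}dJ_s .$$

The process $(F,Z,\Sigma)$ is a shift-equivariant function of the increments of a Lévy process, so it is ergodic. The following assumptions are in force everywhere except in Section 3.

**Assumption 1.** We have $\mathbb E\|L_1\|<\infty$ and $\mathbb E|J_1|^2<\infty$, and $\Sigma_0$ is almost surely invertible.

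**Assumption 2.** The matrix $\operatorname{Cov}(Z_0)$ is positive definite.

Assumption 2 holds when the pair $(Q,\operatorname{Cov}(J_1))$ is controllable, so jumps at a single node may suffice. Since $L$ is increasing,

$$\Sigma_t\succeq e^{-(t-s)V}\Sigma_se^{-(t-s)V^\top},\qquad s\le t. \tag{2}$$

Hence $\Sigma_t^{-1}$ exists for all $t$ and is locally bounded.

Let $A$ be a non-zero adjacency matrix with zero diagonal, and let $\bar A$ be its row-normalised version. The drift belongs to a known linear space $\mathcal Q$ of matrices that contains $\mathrm{Id}$. There are two main examples.

- The **$\theta$-GrOU** model has $Q=\theta_2\mathrm{Id}+\theta_1\bar A$, with network effect $\theta_1$ and momentum effect $\theta_2$.
- The **$\psi$-GrOU** model leaves $Q_{ij}$ free if $i=j$ or $A_{ij}=1$, and sets the other entries to zero.

### 2.3 Likelihood and estimator

We observe $Y$ on $[0,T]$ and take the triplet of $J$ as known. The path then determines $J$ and $Y^c=Y-Y_0-J$. It also determines $\Sigma$, the right derivative of $[Y^c]$. No knowledge of $V$, $\gamma$ or $\nu$ is needed.

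Let $\mathbb P_T^{Q+H}$ be the law of the solution of (1) with drift matrix $Q+H$, started from the same $Y_0$. Define the observed information $\mathcal I_T$ and the vector $M_T\in\mathcal Q$ by

$$\mathcal I_T[H]=\int_0^T|\Sigma_s^{-1/2}HY_s|^2ds,\qquad \langle H,M_T\rangle=\int_0^T(\Sigma_s^{-1/2}HY_s)^\top dW_s .$$

Girsanov's theorem, applied given $(Y_0,L,J)$, yields

$$\frac{d\mathbb P_T^{Q+H}}{d\mathbb P_T^{Q}}=\exp\Big(-\langle H,M_T\rangle-\tfrac12\mathcal I_T[H]\Big). \tag{3}$$

The operator $\mathcal I_T$ is positive definite, because $HY$ has positive quadratic variation when $H\ne0$. The MLE $\widehat Q_T$ is the solution of $\langle H,\mathcal I_T\widehat Q_T\rangle=-\int_0^T(HY_s)^\top\Sigma_s^{-1}dY_s^c$ for all $H\in\mathcal Q$. Thus

$$\widehat Q_T-Q=-\mathcal I_T^{-1}M_T .$$

## 3 The inverse of the volatility matrix

### 3.1 Modes and lulls

**Definition 1.** A *mode* is a vector $u\in\mathbb C^d\setminus\{0\}$ such that $(V^\top-\mu\,\mathrm{Id})^du=0$ for some eigenvalue $\mu$. Put $K(u)=\operatorname{span}\{(V^\top)^ju:j\ge0\}$ and

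$$\kappa(u)=\begin{cases}\nu\{X:XK(u)\ne\{0\}\}&\text{if }\gamma K(u)=\{0\},\\ \infty&\text{otherwise,}\end{cases}\qquad a(u)=\frac{\kappa(u)}{2\operatorname{Re}\mu}.$$

For a real vector or matrix $H$ with $d$ rows, put

$$\alpha(H)=\inf\{a(u):u\text{ is a mode and }u^\top H\ne0\},\qquad \alpha_*=\alpha(\mathrm{Id}),$$

where $\inf\emptyset=\infty$.

Thus $\kappa(u)$ is the rate at which the mode receives fresh variance, and $2\operatorname{Re}\mu$ is the rate at which that variance decays. When $\kappa(u)<\infty$, a *$u$-lull* is an interval in which $L$ has no jump $X$ with $XK(u)\neq\{0\}$.

Every $K(u)$ contains an eigenvector. By Fatou's lemma, $\kappa$ is lower semicontinuous on the unit sphere of each eigenspace. Therefore

$$\alpha_*=\min\{a(u):u\text{ is an eigenvector of }V^\top\}.$$

This is a quantitative form of the Hautus eigenvector test for controllability.

**Remark 3.1.1.** Suppose that $L$ is compound Poisson with rate $\lambda$ and Wishart jumps of any rank, with an invertible scale matrix. Then $\kappa\equiv\lambda$, and $\alpha_*=\lambda/(2\max\operatorname{Re}\mu)$. Suppose instead that the nodes have independent compound Poisson OU volatilities, with $V=\operatorname{diag}(v_i)$ and jump rates $\lambda_i$. Then $\alpha(e_i)=\lambda_i/(2v_i)$.

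### 3.2 Tail exponents

**Theorem 3.2.1.** *Let $\Sigma$ be any stationary PSOU process as in (1). If $\alpha_*=0$, then $\Sigma_0$ is almost surely singular. If $\alpha_*>0$, then $\Sigma_0$ is almost surely invertible and the following hold.*

1. *For every $r\in\mathbb R^d\setminus\{0\}$,*
$$\lim_{x\to\infty}\frac{\log\mathbb P(r^\top\Sigma_0^{-1}r>x)}{\log x}=-\alpha(r).$$
2. *For $0<p<\infty$, we have $\mathbb E\|\Sigma_0^{-1}\|^p<\infty$ if and only if $p<\alpha_*$.*

*Proof.* See Appendix A.2. ∎

A single lull gives the lower bound on the tail. The upper bound must exclude a direction of small variance chosen after the jumps have been seen, and a union bound over a net of directions would lose a power of $x$. We use Helly's theorem instead, an idea from scenario optimisation (Calafiore and Campi 2006).

**Remark 3.2.2.** The tail need not be a pure power. Take $V=v\,\mathrm{Id}$ and rank-one Wishart jumps at rate $\lambda$. If $(-t,0]$ contains $d-1$ jumps, they annihilate a common vector, so $\|\Sigma_0^{-1}\|\ge e^{2vt}/\|\Sigma_{-t}\|$. Hence $\mathbb P(\|\Sigma_0^{-1}\|>x)\ge c\,x^{-\alpha_*}(\log x)^{d-1}$ for large $x$.

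## 4 Asymptotic theory for the MLE

### 4.1 Growth of the information

By Assumption 1 and Theorem 3.2.1, we have $\alpha_*>0$. Set

$$\beta(H)=\max\{1,1/\alpha(H)\}.$$

The sets

$$E_p=\{r\in\mathbb R^d:\alpha(r)\ge p\}=\{r\in\mathbb R^d:u^\top r=0\text{ for all modes with }a(u)<p\}$$

form a decreasing chain of subspaces. Each is invariant under $e^{sV}$, because $a(e^{sV^\top}u)=a(u)$. Choose an orthonormal basis $r_1,\dots,r_d$ such that every $E_p$ is spanned by the basis vectors it contains. Put $\beta_j=\beta(r_j)$ and

$$\mathcal D_T[H]=\sum_{j=1}^dT^{\beta_j}|H^\top r_j|^2 .$$

For $H\ne0$, we have $\beta(H)=\max\{\beta_j:H^\top r_j\ne0\}$.

**Proposition 4.1.1.** *For every $\eta>0$, w.h.p.,*

$$T^{-\eta}\,\mathcal D_T[H]\le\mathcal I_T[H]\le T^{\eta}\,\mathcal D_T[H]\qquad\text{for all real }d\times d\text{ matrices }H.$$

*Proof.* See Appendix A.3. ∎

### 4.2 Central limit theorem and rates

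When $\alpha_*<1$, a few short intervals can carry most of the information, so the usual ergodic martingale CLT does not apply. The normal approximation nevertheless survives.

**Theorem 4.2.1.** *Let $\zeta$ be a standard Gaussian vector in $\mathcal Q$. Whatever the value of $\alpha_*$, the following hold as $T\to\infty$.*

1. *$\mathcal I_T^{1/2}(\widehat Q_T-Q)\xrightarrow{\mathcal D}\zeta$.*
2. *For $B\in\mathcal Q\setminus\{0\}$, we have $\langle B,\widehat Q_T-Q\rangle/\langle B,\mathcal I_T^{-1}B\rangle^{1/2}\xrightarrow{\mathcal D}\mathcal N(0,1)$.*
3. *Let $N_T$ be deterministic invertible operators on $\mathcal Q$ such that $N_T^\top\mathcal I_TN_T\xrightarrow{\mathcal D}\mathcal G$, with $\mathcal G$ almost surely positive definite. Then*
$$(N_T^\top M_T,\ N_T^\top\mathcal I_TN_T)\xrightarrow{\mathcal D}(\mathcal G^{1/2}\zeta,\ \mathcal G),$$
*where $\zeta$ is independent of $\mathcal G$.*

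*Proof.* See Appendix A.4. ∎

The usual Wald tests and confidence regions are therefore valid without knowledge of the regime. Their size is given by the next result.

**Theorem 4.2.2.** *For $B\in\mathcal Q\setminus\{0\}$, let*

$$\rho(B)=\min\{\beta(H):H\in\mathcal Q,\ \langle B,H\rangle\ne0\}.$$

*Then*

$$|\langle B,\widehat Q_T-Q\rangle|=T^{-\rho(B)/2+o_{\mathbb P}(1)} .$$

*This exponent is optimal. For every $\eta>0$, there are $H_T\to0$ in $\mathcal Q$ with $\langle B,H_T\rangle=T^{-\rho(B)/2-\eta}$ such that the total variation distance between $\mathbb P_T^{Q+H_T}$ and $\mathbb P_T^Q$ tends to zero.*

*Proof.* Write $\rho=\rho(B)$, and let $H_0$ attain the minimum, with $\langle B,H_0\rangle=1$. Then $\mathcal D_T[H_0]\le CT^\rho$.

The form $\langle B,\cdot\rangle$ vanishes at every $H\in\mathcal Q$ such that $H^\top r_j=0$ whenever $\beta_j\ge\rho$. Hence, on $\mathcal Q$,

$$\langle B,H\rangle^2\le C\sum_{j:\,\beta_j\ge\rho}|H^\top r_j|^2\le CT^{-\rho}\mathcal D_T[H].$$

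These two bounds and Proposition 4.1.1 give

$$\langle B,\mathcal I_T^{-1}B\rangle=\sup_{H\in\mathcal Q\setminus\{0\}}\frac{\langle B,H\rangle^2}{\mathcal I_T[H]}=T^{-\rho+o_{\mathbb P}(1)}.$$

The first claim follows from part 2 of Theorem 4.2.1.

For the second, take $H_T=T^{-\rho/2-\eta}H_0$. Then $\mathcal I_T[H_T]\to0$ in probability, and so $\langle H_T,M_T\rangle\to0$ in probability. The ratio (3) tends to one, and Scheffé's lemma concludes. ∎

The threshold for the classical theory can be located exactly.

**Theorem 4.2.3.** *If $\alpha_*>1$, then $G=\mathbb E\,\mathcal I_1$ is finite and positive definite, and*

$$\sqrt T(\widehat Q_T-Q)\xrightarrow{\mathcal D}\mathcal N(0,G^{-1}).$$

*If $\alpha_*\le1$, then $\mathbb E\,\mathcal I_1[\mathrm{Id}]=\infty$, and $\sqrt T\langle B,\widehat Q_T-Q\rangle\to0$ in probability for some $B\in\mathcal Q\setminus\{0\}$. In particular, there is no $\sqrt T$ CLT with a non-singular covariance.*

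*Proof.* See Appendix A.5. ∎

**Remark 4.2.4.** Assumption 2 cannot be dropped. If $d=1$, $J=0$ and $Q>V$, then (2) gives $\mathbb E[Y_0^2\mid L]\le\Sigma_0/(2Q-2V)$. The signal fades with the noise, and the information is finite for every $\alpha_*$.

### 4.3 Asymptotics for $\theta$-GrOU

**Corollary 4.3.1.** *Suppose that $\alpha_*\le1$ is attained at an eigenvector $u$ of $V^\top$ that is not an eigenvector of $\bar A^\top$. Then*

$$|\widehat\theta_{i,T}-\theta_i|=T^{-1/(2\alpha_*)+o_{\mathbb P}(1)},\qquad i=1,2.$$

*Proof.* Every non-zero $H=h_2\mathrm{Id}+h_1\bar A$ has $u^\top H\ne0$, so $\beta(H)=1/\alpha_*$. Apply Theorem 4.2.2. ∎

### 4.4 Asymptotics for $\psi$-GrOU

Let $m_j=1+\sum_iA_{ij}$ be the number of nodes influenced by node $j$, including itself.

**Corollary 4.4.1.** *Suppose that $V^\top$ has distinct real eigenvalues. Order its eigenvectors $u_1,\dots,u_d$ so that the numbers $b_l=\max\{1,1/a(u_l)\}$ satisfy $b_1\ge\dots\ge b_d$. If all minors of the matrix $(u_1,\dots,u_d)$ are non-zero, then every free entry of $Q$ satisfies*

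$$|\widehat Q_{T,ij}-Q_{ij}|=T^{-b_{m_j}/2+o_{\mathbb P}(1)} .$$

*Proof.* Write $m=m_j$. Since $\beta(H)$ is the largest value of $\beta$ over the columns of $H$, we must minimise $\beta(r)=\max\{b_l:u_l^\top r\ne0\}$. Here $r$ is supported on the $m$ free positions of column $j$, and $r_i\neq0$.

The minors of order $m$ show that $r$ cannot be orthogonal to all of $u_1,\dots,u_m$. Thus $\beta(r)\ge b_m$. Conversely, some non-zero $r$ with this support is orthogonal to $u_1,\dots,u_{m-1}$, and the minors of order $m-1$ force $r_i\ne0$. Thus the minimum is $b_m$. ∎

For example, let $d=3$, let $V$ have eigenvalues $3,2,\tfrac12$ and generic eigenvectors, and let Wishart jumps arrive at rate $2$. The coefficients of a node that influences zero, one or two other nodes are then estimated at the rates $T^{3/2}$, $T$ and $T^{1/2}$ respectively, up to factors $T^{o(1)}$. If the graph is ignored, every coefficient has the slowest of these rates.

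## 5 An exact limit for full-rank jumps

### 5.1 The limiting information

**Assumption 3.** We have $\gamma=0$. The measure $\nu$ has finite mass $\lambda$, is carried by invertible matrices, and satisfies $\int(1+\|X\|)\|X^{-1}\|\,\nu(dX)<\infty$. No eigenvalue of $V$ has real part $\lambda/2$.

The conditions on the jumps hold for non-degenerate Wishart laws with more than $d+1$ degrees of freedom. Let $\Pi_+$ and $\Pi_-$ be the spectral projections of $V$ for the eigenvalues with real part above and below $\lambda/2$. Set

$$R_T=T^{-1/2}\,\Pi_-+T^{-V/\lambda}\,\Pi_+ .$$

Take the following objects, all independent:

- a Poisson process $(x_k)$ on $\mathbb R$ with intensity $\lambda^2e^{-\lambda x}dx$;
- copies $\Xi_k$ of $\Sigma_0+X$, where $X$ has law $\nu/\lambda$ and is independent of $\Sigma_0$;
- copies $Z^{(k)}$ of the process $Z$.

Define the random quadratic form

$$\mathcal S[H]=\sum_k\int_{-\infty}^{x_k}\big|\Xi_k^{-1/2}e^{sV}\Pi_+HZ_s^{(k)}\big|^2ds .$$

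Superposing $n$ independent copies of $(x_k)$ has the same effect in law as shifting it by $(\log n)/\lambda$. A sum of $n$ independent copies of $\mathcal S$ therefore has the law of $H\mapsto\mathcal S[n^{V/\lambda}H]$. That is, $\mathcal S$ is strictly operator-stable.

**Theorem 5.1.1.** *Under Assumptions 1–3, the quadratic forms $H\mapsto\mathcal I_T[R_TH]$ on the space of all real $d\times d$ matrices converge in distribution to*

$$\mathcal G_\infty[H]=\mathbb E\big|\Sigma_0^{-1/2}\Pi_-HY_0\big|^2+\mathcal S[H].$$

*The limit is almost surely finite and positive definite.*

*Proof.* See Appendix A.6. ∎

### 5.2 Local asymptotic mixed normality

**Corollary 5.2.1.** *Under Assumptions 1–3, let $N_T$ be deterministic invertible operators on $\mathcal Q$ such that $H\mapsto R_T^{-1}N_T(H)$ converges to an injective map $\iota$. Then the model is locally asymptotically mixed normal at $Q$, with information $\mathcal G[H]=\mathcal G_\infty[\iota H]$, and*

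$$N_T^{-1}(\widehat Q_T-Q)\xrightarrow{\mathcal D}\mathcal G^{-1/2}\zeta,$$

*where $\zeta$ is standard Gaussian and independent of $\mathcal G$.*

*Proof.* Combine (3), Theorem 5.1.1 and part 3 of Theorem 4.2.1. ∎

The rescaled error is the central sequence of the experiment. The MLE is therefore efficient in the sense of the convolution theorem for such models (Höpfner 2014, Theorem 7.10).

For the complete graph, one takes $N_T(H)=R_TH$.

For $\theta$-GrOU, suppose that $V$ has a simple real eigenvalue $v>\lambda/2$ that exceeds the real parts of all the others. Suppose also that the corresponding eigenvector of $V^\top$ is not one of $\bar A^\top$. Then $N_T=T^{-v/\lambda}$ works, and $\iota$ is multiplication by the spectral projection of $v$. Hence $T^{v/\lambda}(\widehat\theta_T-\theta)$ has a mixed normal limit, whose $2\times2$ information matrix is strictly stable of index $\lambda/(2v)$.

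For $\psi$-GrOU, in the setting of Corollary 4.4.1, take in column $j$ the basis dual to $u_1,\dots,u_{m_j}$ and scale its $l$-th vector by $T^{-b_l/2}$.

## 6 Conclusion

Stochastic volatility can change the likelihood theory of the GrOU process even when all noises have light tails. Classical asymptotics hold exactly when every mode is refreshed faster than its variance decays. When some mode is refreshed more slowly, the longest lulls dominate the information, and the graph decides which parameters benefit. Self-normalised inference is valid throughout.

For general subordinators our rates are exact only up to factors $T^{o(1)}$, and Remark 3.2.2 suggests logarithmic corrections for low-rank jumps. We have not treated degenerate jump components, random time changes or discrete sampling.

## A Proofs

### A.1 Tools

Let $\Phi$ be a Poisson process with a diffuse $\sigma$-finite intensity $\Lambda$. We use two results from Last and Penrose (2017, Chapters 4 and 20).

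- *Mecke's formula.* For $h\ge0$, the expected sum of $h(z_1,\dots,z_m,\Phi)$ over $m$-tuples of distinct points of $\Phi$ equals $\int\mathbb E\,h(z_1,\dots,z_m,\Phi\cup\{z_1,\dots,z_m\})\,\Lambda^m(dz)$.
- *Harris's inequality.* If $g\ge0$ increases and $f\ge0$ decreases when points are added, then $\mathbb E[fg]\le\mathbb Ef\,\mathbb Eg$. The unbounded case follows by truncation.

*Helly's theorem* states that a finite family of convex sets in $\mathbb R^n$ with empty intersection has a subfamily of at most $n+1$ sets with empty intersection. *Lenglart's inequality* states that a real continuous local martingale $m$ started at zero satisfies $\mathbb P(|m_T|\ge x)\le y/x^2+\mathbb P([m]_T\ge y)$ for $x,y>0$.

### A.2 Proof of Theorem 3.2.1

For $w\in\mathbb C^d$, write $w(t)=e^{-tV^\top}w$. The ages and sizes of the past jumps of $L$ form a Poisson process $\Phi$ with intensity $\Lambda=dt\otimes\nu$, and

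$$w^*\Sigma_0w=\int_0^\infty|\gamma^{1/2}w(t)|^2dt+\sum_{(t,X)\in\Phi}|X^{1/2}w(t)|^2 . \tag{4}$$

If $\alpha_*=0$, then (4) vanishes at an eigenvector with $\kappa=0$, so $\Sigma_0$ is singular. Assume from now on that $\alpha_*>0$.

For $r\ne0$, put $q(r)=\min\{w^\top\Sigma_0w:w\in\mathbb R^d,\ r^\top w=1\}$. The matrix $\Sigma_0$ is invertible if and only if $q(e_i)>0$ for all $i$. In that case $r^\top\Sigma_0^{-1}r=1/q(r)$.

Fix $r\neq0$ and $0<p<\alpha(r)$. For small $\varepsilon>0$, write $\ell=\log(1/\varepsilon)$. Let $v_0$ be the least real part of an eigenvalue of $V$, and define

$$\begin{aligned}
\mathcal C_\varepsilon&=\Big\{w\in\mathbb R^d:r^\top w=1,\ \int_0^\infty|\gamma^{1/2}w(t)|^2dt\le\varepsilon\Big\},\\
\mathcal B_\varepsilon&=\{(t,X):0\le t\le\ell/(2v_0),\ \|X\|>1/\ell\},\\
\mathcal B_\varepsilon(w)&=\{(t,X)\in\mathcal B_\varepsilon:|X^{1/2}w(t)|^2>\varepsilon\}.
\end{aligned}$$

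Since $\int(1\wedge\|X\|)\,\nu(dX)<\infty$, we have $\Lambda(\mathcal B_\varepsilon)\le C\ell^2$.

**Lemma A.2.1.** *For all small $\varepsilon$ and all $w\in\mathcal C_\varepsilon$, we have $\Lambda(\mathcal B_\varepsilon(w))\ge p\ell$.*

*Proof.* For $X\succeq0$, define the seminorm $\|w\|_X^2=\sum_{j=0}^{d-1}|X^{1/2}(V^\top)^jw|^2$. It has two properties, uniformly in $X$.

(a) If $P$ is a polynomial in $V^\top$, then $\|Pw\|_X\le C\|P\|\,\|w\|_X$. For $P=V^\top$ this follows from the Cayley–Hamilton theorem. A general $P$ is a combination of the first $d$ powers of $V^\top$ with coefficients $O(\|P\|)$.

(b) There is a function $\omega$, with $\omega(\delta)\to0$ as $\delta\to0$, such that
$$\operatorname{Leb}\{s\in[0,1]:|X^{1/2}w(s)|\le\delta\|w\|_X\}\le\omega(\delta)\qquad\text{whenever }\|w\|_X>0 .$$
Indeed, $s\mapsto X^{1/2}w(s)$ solves a fixed linear differential equation of order $d$ with constant coefficients, and $\|w\|_X$ is the norm of its initial data. The solutions with unit initial data form a compact set in the uniform norm. Each is analytic and non-zero, so it has finitely many zeros in $[0,1]$. This proves (b).

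Suppose that the lemma fails. Then there are $\varepsilon_n\to0$ and $w_n\in\mathcal C_{\varepsilon_n}$ with $\Lambda(\mathcal B_{\varepsilon_n}(w_n))<p\ell_n$. Let $P_\mu$ be the spectral projections of $V^\top$, which are polynomials in $V^\top$. Along a subsequence, there is an eigenvalue $\mu$ such that $u_n=P_\mu w_n$ satisfies $|r^\top u_n|\ge1/d$.

Among all further subsequences, choose one for which the space
$$\mathcal K=\{\text{linear forms }\phi\text{ on }\mathbb C^d:\ \phi(u_n)\to0\}$$
has the largest dimension. By maximality, $\liminf|\phi(u_n)|>0$ for every $\phi\notin\mathcal K$. Since $r^\top\notin\mathcal K$, some vector $u$ is annihilated by $\mathcal K$ and has $r^\top u\ne0$. The rows of $\mathrm{Id}-P_\mu$ lie in $\mathcal K$, so $u$ is a mode with eigenvalue $\mu$.

If $X\succeq0$ and $XK(u)\ne\{0\}$, then a row of some $X^{1/2}(V^\top)^j$, with $j<d$, lies outside $\mathcal K$. Hence

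$$\liminf_n\|u_n\|_X>0. \tag{5}$$

By (a) and (b), $\|u_n\|_\gamma^2\le C\int_0^1|\gamma^{1/2}w_n(s)|^2ds\le C\varepsilon_n$. So (5) forces $\gamma K(u)=\{0\}$.

Now fix $X$ with $XK(u)\ne\{0\}$, and fix $b>\operatorname{Re}\mu$ and $0<\eta<1$. Since $u_n=e^{jV^\top}P_\mu w_n(j)$, property (a) and (5) give $\|w_n(j)\|_X\ge ce^{-bj}$ for all $j\ge0$ and all large $n$. For integers $j\le(1-\eta)\ell_n/(2b)$, it follows that
$$\varepsilon_n^{1/2}\le C\varepsilon_n^{\eta/2}\|w_n(j)\|_X .$$
By (b), the inequality $|X^{1/2}w_n(t)|^2>\varepsilon_n$ holds on a part of $[j,j+1]$ of length $1-o(1)$, uniformly in these $j$. We sum over $j$ and let $\eta\downarrow0$ and $b\downarrow\operatorname{Re}\mu$, which gives
$$\liminf_n\ \ell_n^{-1}\operatorname{Leb}\{t:(t,X)\in\mathcal B_{\varepsilon_n}(w_n)\}\ge\frac1{2\operatorname{Re}\mu}.$$
Fatou's lemma in $X$ now yields $p\ge a(u)\ge\alpha(r)$, a contradiction. ∎

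**Upper bound.** For a finite set $S\subset\mathcal B_\varepsilon$, the set $\{w\in\mathcal C_\varepsilon:S\cap\mathcal B_\varepsilon(w)=\emptyset\}$ is closed and convex. When it is non-empty, let $w_S$ be its unique point of least norm.

If $q(r)\le\varepsilon$, then (4) shows that $w_S$ exists for $S=\Phi\cap\mathcal B_\varepsilon$. In the hyperplane $r^\top w=1$, the convex sets
$$\{w\in\mathcal C_\varepsilon:|w|<|w_S|\}\qquad\text{and}\qquad\{w:z\notin\mathcal B_\varepsilon(w)\},\quad z\in S,$$
have empty intersection. By Helly's theorem, so does a subfamily of at most $d$ of them. This subfamily includes the first set, because all the others contain $w_S$. Hence $w_S=w_{S'}$ for some $S'\subset S$ with at most $d-1$ points, and $\Phi$ has no point in $\mathcal B_\varepsilon(w_{S'})$.

We sum over $S'$ by Mecke's formula. For each deterministic $S'$ such that $w_{S'}$ exists, Lemma A.2.1 bounds the probability that $\Phi$ misses $\mathcal B_\varepsilon(w_{S'})$ by $e^{-p\ell}$. Therefore

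$$\mathbb P(q(r)\le\varepsilon)\le\sum_{m=0}^{d-1}\frac{\Lambda(\mathcal B_\varepsilon)^m}{m!}\,e^{-p\ell}\le C\varepsilon^p\big(\log(1/\varepsilon)\big)^{2(d-1)} .$$

This proves invertibility and the upper bound in part 1. Since $\|\Sigma_0^{-1}\|\le\sum_ie_i^\top\Sigma_0^{-1}e_i$, it also gives finite moments of every order below $\alpha_*$.

**Lower bound.** Let $u$ be a mode with $\kappa(u)<\infty$, and let $(s,s+t]$ be a $u$-lull. Then $u^*\Sigma_{s+t}u=u(t)^*\Sigma_su(t)$. By the Cauchy–Schwarz inequality, every $y\in\mathbb R^d$ satisfies

$$y^\top\Sigma_{s+t}^{-1}y\ \ge\ \frac{|u^\top y|^2}{u^*\Sigma_{s+t}u}\ \ge\ \frac{c\,e^{2t\operatorname{Re}\mu}}{(1+t)^{2d}\,\|\Sigma_s\|}\,|u^\top y|^2 . \tag{6}$$

The factor $(1+t)^{2d}$ can be omitted if $u$ is an eigenvector.

The interval $(-t,0]$ is a $u$-lull with probability $e^{-\kappa(u)t}$, independently of $\Sigma_{-t}$. Moreover, $\mathbb P(\|\Sigma_{-t}\|\le C)\ge1/2$ for a large constant $C$. If $u^\top r\ne0$, it follows that $\mathbb P(r^\top\Sigma_0^{-1}r>x)\ge x^{-a(u)-o(1)}$. Optimising over $u$ completes part 1.

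If $\alpha_*<\infty$, a minimising eigenvector gives $\mathbb P(\|\Sigma_0^{-1}\|>x)\ge cx^{-\alpha_*}$ for large $x$. This completes part 2. ∎

### A.3 Proof of Proposition 4.1.1

Fix any $c_0>0$ and put $U_s=|Y_s|+\int_{-\infty}^se^{-c_0(s-t)}|Y_t|\,dt$.

**Lemma A.3.1.** *For every $\eta>0$, w.h.p., $\int_0^TU_s^2\operatorname{tr}(H^\top\Sigma_s^{-1}H)\,ds\le T^\eta\mathcal D_T[H]$ for all $H$.*

*Proof.* We have
$$\mathbb E[|Y_s|^2\mid L]=\mathbb E|Z_0|^2+\int_0^\infty\operatorname{tr}\big(e^{-tQ}\Sigma_{s-t}e^{-tQ^\top}\big)dt .$$
The Cauchy–Schwarz inequality then gives, for a small $c>0$,

$$\mathbb E[U_s^2\mid L]\le g:=C+C\int_{-\infty}^1e^{ct}\operatorname{tr}\Sigma_t\,dt,\qquad0\le s\le1. \tag{7}$$

The variable $g$ is integrable and increases when jumps are added to $L$.

Fix $j$ and $0<p<1/\beta_j$. The variable $f=\int_0^1r_j^\top\Sigma_s^{-1}r_j\,ds$ decreases when jumps are added. By (2) and the invariance of $E_{\alpha(r_j)}$,
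$$f\le\int_0^1(e^{sV}r_j)^\top\Sigma_0^{-1}(e^{sV}r_j)\,ds\le C\sum_{i:\,\alpha(r_i)\ge\alpha(r_j)}r_i^\top\Sigma_0^{-1}r_i .$$
So $\mathbb Ef^p<\infty$ by Theorem 3.2.1. As $p<1$, the conditional Jensen inequality and Harris's inequality give
$$\mathbb E\Big(\int_0^1U_s^2\,r_j^\top\Sigma_s^{-1}r_j\,ds\Big)^p\le\mathbb E[g^pf^p]\le\mathbb Eg^p\;\mathbb Ef^p<\infty .$$
By stationarity and the subadditivity of $x\mapsto x^p$, the same integral over $[0,T]$ has $p$-th moment $O(T)$. It is therefore $O_{\mathbb P}(T^{1/p})$.

Choose $1/p<\beta_j+\eta$. A positive semidefinite matrix is at most $d$ times its diagonal part. Applying this to $\int_0^TU_s^2\Sigma_s^{-1}ds$ in the basis $(r_j)$ proves the lemma. ∎

The upper bound of the proposition follows, since $|Y_s|\le U_s$. For the lower bound, we need to know that $Y$ moves in all directions during a lull.

**Lemma A.3.2.** *As $n\to\infty$, uniformly over deterministic $y\in L^2([0,n];\mathbb R^d)$,*
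$$\mathbb P\Big(\int_0^n(y_s+Z_s)(y_s+Z_s)^\top ds\succeq\mathrm{Id}\Big)\to1 .$$

*Proof.* Absorbing the mean into $y$, we may assume that $Z$ is centred. Let $P$ be the orthogonal projection in $L^2[0,n]$ onto the span of the coordinates of $y$. For a unit vector $b$,
$$\|b^\top(y+Z)\|_{L^2}^2\ge\|(\mathrm{Id}-P)b^\top Z\|_{L^2}^2\ge\|b^\top Z\|_{L^2}^2-\sum_i\|PZ^i\|_{L^2}^2 .$$
By the ergodic theorem and Assumption 2, the first term is at least $cn$ for all $b$, with probability tending to one. The autocovariance of $Z$ is integrable and $P$ has rank at most $d$. The last sum therefore has expectation bounded uniformly in $y$ and $n$. ∎

**Lower bound.** The matrix $\min\{1,\|\Sigma_0\|^{-1}\}Y_0Y_0^\top$ has a positive definite mean. By the ergodic theorem, w.h.p.,

$$\mathcal I_T[H]\ge cT\langle H,H\rangle\qquad\text{for all }H. \tag{8}$$

Let $u$ be a mode with $a(u)<1$, and fix $0<\delta<1$. Cut $[0,T]$ into consecutive blocks of length $\ell=(1-\delta)(\log T)/\kappa(u)$. The blocks are $u$-lulls independently, each with probability $T^{\delta-1}$. So w.h.p. at least one is a lull. Let $(\tau,\tau+\ell]$ be the last such block.

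The event $\{\tau=i\ell\}$ depends only on the jumps after time $i\ell$. Hence, given that $\tau$ exists, $\Sigma_\tau$ has the stationary law, and $\|\Sigma_\tau\|\le T^\delta$ w.h.p.

The process $Z$ is stationary and independent of $(\tau,F)$. Lemma A.3.2, applied given $(\tau,F)$, shows that $\int_{\tau+(1-\delta)\ell}^{\tau+\ell}Y_sY_s^\top ds\succeq\mathrm{Id}$ w.h.p. We integrate (6), with $y=HY_s$, over this window and obtain, w.h.p.,

$$\mathcal I_T[H]\ge T^{(1-\delta)^2/a(u)-2\delta}\,|H^\top u|^2\qquad\text{for all }H. \tag{9}$$

Suppose that $\beta_j>1$, and take $\alpha(r_j)<p<1$. Then $r_j\perp E_p$. So $r_j$ is a linear combination of the real and imaginary parts of finitely many modes with $a(u)<p$. Apply (9) to these modes, with $p$ close to $\alpha(r_j)$ and $\delta$ small. This gives $\mathcal I_T[H]\ge T^{\beta_j-\eta/2}|H^\top r_j|^2$ for all $H$, w.h.p. When $\beta_j=1$, the same bound follows from (8). Averaging over $j$ completes the proof. ∎

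### A.4 Proof of Theorem 4.2.1

We randomise the drift slightly, which produces an exactly Gaussian pivot. We then show that the randomisation hardly changes the pivot. Averaging over a prior in this way is familiar from Woodroofe (1989). The link between normality and the insensitivity of the information to the parameter goes back to Sweeting (1980).

**An exact pivot.** Let $\sigma=T^{-1/4}$, and let $\xi$ be a standard Gaussian vector in $\mathcal Q$, independent of everything else. Let $\widetilde Y$ solve (1) with drift matrix $Q+\sigma\xi$, the same noises and the same $Y_0$. Define $\widetilde{\mathcal I}_T$ and $\widetilde M_T$ from $\widetilde Y$ as in Section 2.3, and put
$$\Gamma_T=\widetilde{\mathcal I}_T+\sigma^{-2}\mathrm{Id},\qquad S_T=\widetilde M_T+\sigma^{-1}\xi .$$
For the data $\widetilde Y$, the log-likelihood ratio of $Q+H$ against $Q$ is
$$\langle H,\sigma\widetilde{\mathcal I}_T\xi-\widetilde M_T\rangle-\tfrac12\widetilde{\mathcal I}_T[H],$$
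and both coefficients are functions of the data. By Bayes' formula, the conditional law of $\sigma\xi$ given the data is Gaussian. Its covariance is $\Gamma_T^{-1}$ and its mean is $\Gamma_T^{-1}(\sigma\widetilde{\mathcal I}_T\xi-\widetilde M_T)$. The difference between $\sigma\xi$ and this mean is $\Gamma_T^{-1}S_T$. Hence

$$S_T\text{ has the law }\mathcal N(0,\Gamma_T)\text{ given }\Gamma_T . \tag{10}$$

**Comparison.** The difference $\Delta=\widetilde Y-Y$ is
$$\Delta_t=-\sigma\int_0^te^{-(t-s)(Q+\sigma\xi)}\,\xi Y_s\,ds .$$
W.h.p. we have $\|\xi\|\le T^{1/8}$. On this event and for large $T$, $\|e^{-t(Q+\sigma\xi)}\|\le Ce^{-c_0t}$ with constants depending only on $Q$. Thus $|\Delta_t|\le CT^{-1/8}U_t$.

Put $\mathcal E_T[H]=\int_0^T|\Sigma_s^{-1/2}H\Delta_s|^2ds$ and take $\eta=1/20$. Lemma A.3.1 and Proposition 4.1.1 give, w.h.p. and as operators on $\mathcal Q$,
$$\mathcal E_T\preceq CT^{-1/4+\eta}\mathcal D_T,\qquad T\,\mathrm{Id}\preceq\mathcal D_T\preceq T^\eta\mathcal I_T .$$
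Also $|\widetilde{\mathcal I}_T[H]^{1/2}-\mathcal I_T[H]^{1/2}|\le\mathcal E_T[H]^{1/2}$ and $\sigma^{-2}=T^{1/2}$. It follows that

$$(1-o_{\mathbb P}(1))\,\mathcal I_T\preceq\Gamma_T\preceq(1+o_{\mathbb P}(1))\,\mathcal I_T . \tag{11}$$

The vector $\mathcal D_T^{-1/2}(\widetilde M_T-M_T)$ is the terminal value of a continuous local martingale. Its quadratic variation is $\mathcal D_T^{-1/2}\mathcal E_T\mathcal D_T^{-1/2}$, so Lenglart's inequality shows that it is $O_{\mathbb P}(T^{-1/8+\eta/2})$. Consequently,

$$|\mathcal I_T^{-1/2}(S_T-M_T)|=O_{\mathbb P}(T^{-1/8+\eta})+O_{\mathbb P}(T^{-1/4+\eta/2})=o_{\mathbb P}(1). \tag{12}$$

**Conclusion.** By (10), $\zeta_T=\Gamma_T^{-1/2}S_T$ is standard Gaussian and independent of $\Gamma_T$. Let $O_T=\mathcal I_T^{-1/2}\Gamma_T^{1/2}$. By (11), $O_TO_T^\top\to\mathrm{Id}$ in probability. The eigenvalues of $O_T$ are positive, since it is a product of two positive definite operators. The identity is the only orthogonal operator with non-negative eigenvalues, so compactness gives $O_T\to\mathrm{Id}$ in probability.

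By (12), $\mathcal I_T^{-1/2}M_T=\zeta_T+o_{\mathbb P}(1)$, which is part 1.

The statistic in part 2 is minus the inner product of $\mathcal I_T^{-1/2}M_T$ with the unit vector along $\mathcal I_T^{-1/2}B=O_T\Gamma_T^{-1/2}B$. Up to $o_{\mathbb P}(1)$, this unit vector is a function of $\Gamma_T$, and so is independent of $\zeta_T$. This proves part 2.

Finally, (10)–(12) remain true when $(\mathcal I_T,\Gamma_T,M_T,S_T)$ is replaced by $(N_T^\top\mathcal I_TN_T,\,N_T^\top\Gamma_TN_T,\,N_T^\top M_T,\,N_T^\top S_T)$. The same argument then gives
$$(N_T^\top\mathcal I_TN_T)^{-1/2}N_T^\top M_T=\zeta_T'+o_{\mathbb P}(1),$$
with $\zeta'_T$ standard Gaussian and independent of $N_T^\top\Gamma_TN_T=N_T^\top\mathcal I_TN_T+o_{\mathbb P}(1)$. This proves part 3. ∎

### A.5 Proof of Theorem 4.2.3

Put $G[H]=\mathbb E|\Sigma_0^{-1/2}HY_0|^2$, which lies in $(0,\infty]$ for $H\ne0$.

If $\alpha_*>1$, then (7), Harris's inequality and Theorem 3.2.1 give $G[H]\le\|H\|^2\,\mathbb Eg\;\mathbb E\|\Sigma_0^{-1}\|<\infty$. By the ergodic theorem, $\mathcal I_T/T\to G$. Theorem 4.2.1 then gives the CLT.

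If $\alpha_*\le1$, the independence of $Z$ and $(F,\Sigma)$ gives $G[\mathrm{Id}]\ge\mathbb E\operatorname{tr}(\Sigma_0^{-1}\operatorname{Cov}Z_0)=\infty$. So $\mathcal Q_0=\{H\in\mathcal Q:G[H]<\infty\}$ is a proper subspace of $\mathcal Q$. Take $B\ne0$ in $\mathcal Q$ orthogonal to it.

Define $G_n$ like $G$, with the expectation restricted to $\{\|\Sigma_0^{-1}\|\le n\}$. These finite forms increase to $G$ and are positive definite for large $n$. By the ergodic theorem, almost surely,
$$\limsup_{T\to\infty}\ T\langle B,\mathcal I_T^{-1}B\rangle\le\sup_{H\in\mathcal Q\setminus\{0\}}\frac{\langle B,H\rangle^2}{G_n[H]} .$$
Suppose that the right-hand side does not tend to zero. Then, along a subsequence, there are unit vectors $H_n\to H$ with $G_n[H_n]\le C\langle B,H_n\rangle^2$. By monotonicity, $G[H]\le C\langle B,H\rangle^2$. Thus $H\in\mathcal Q_0$, so $\langle B,H\rangle=0$ and $G[H]=0$, which is impossible.

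Hence $T\langle B,\mathcal I_T^{-1}B\rangle\to0$, and part 2 of Theorem 4.2.1 concludes. ∎

### A.6 Proof of Theorem 5.1.1

We fix $H$. All the convergences below hold jointly for finitely many $H$, which suffices by polarisation.

**A moment bound.** Let $\Theta_s$ be the time since the last jump of $L$ before $s$, and let $X$ be the last jump before time $0$. The variables $\Theta_0$ and $X$ are independent, with laws $\operatorname{Exp}(\lambda)$ and $\nu/\lambda$. We have $\Sigma_0\succeq e^{-\Theta_0V}Xe^{-\Theta_0V^\top}$. Given $(\Theta_0,X)$, the earlier jumps form a Poisson process with the original intensity, so $\mathbb E[|Y_0|^2\mid\Theta_0,X]\le C(1+\|X\|)$. By Assumption 3, for every matrix $H'$ and every interval $I\subset[0,\infty)$,

$$\mathbb E\big[|\Sigma_0^{-1/2}H'Y_0|^2;\ \Theta_0\in I\big]\le C\int_Ie^{-\lambda t}\|e^{tV}H'\|^2dt . \tag{13}$$

**Splitting the information.** Put $t_T=(\log T)/\lambda$. Fix $n>0$ and let $b=t_T-n$. Call $s\in[0,T]$ *late* if $\Theta_s>b$, and *early* otherwise. We have $\mathcal I_T[R_TH]=\int_0^T|f_s^-+f_s^+|^2ds$, where
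$$f_s^-=T^{-1/2}\Sigma_s^{-1/2}\Pi_-HY_s,\qquad f_s^+=\Sigma_s^{-1/2}e^{-t_TV}\Pi_+HY_s .$$
The ergodic theorem and (13) give

$$\int_0^T|f^-_s|^2ds\to\mathbb E|\Sigma_0^{-1/2}\Pi_-HY_0|^2<\infty,\qquad\mathbb E\int_{\rm late}|f_s^-|^2ds\to0, \tag{14}$$

$$\mathbb E\int_{\rm early}|f_s^+|^2ds\le C\epsilon_n,\qquad\text{where }\epsilon_n=\int_{-\infty}^{-n}e^{-\lambda s}\|e^{sV}\Pi_+\|^2ds . \tag{15}$$

By the definition of $\Pi_+$, we have $\epsilon_n\to0$ as $n\to\infty$.

Call a jump time $\tau\in(0,T]$ *long* if the following gap exceeds $b$. Write that gap as $t_T+x_\tau$, and give $\tau$ the mark $(x_\tau,\Sigma_\tau)$. W.h.p., the gaps containing $0$ and $T$ are shorter than $b$. On that event,

$$\int_{\rm late}|f_s^+|^2ds=\sum_{\tau\text{ long}}\int_{-n}^{x_\tau}\big|\Sigma_\tau^{-1/2}e^{sV}\Pi_+HY_{\tau+t_T+s}\big|^2ds . \tag{16}$$

**Poisson limit of the marks.** Let $\phi$ be a bounded continuous function of a mark. Let $c_m(T)$ be the expected sum, over $m$-tuples of distinct long times, of the product of the values of $\phi$ at their marks. Mecke's formula writes $c_m(T)$ as $\lambda^m$ times an integral over $(s_1,\dots,s_m)\in[0,T]^m$, with independent jumps inserted at these times.

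The integrand vanishes if two of the $s_i$ are within distance $b$. Otherwise, it is $e^{-m\lambda b}=(e^{\lambda n}/T)^m$ times the expected product given that the intervals $(s_i,s_i+b]$ contain no jump. Tuples with two coordinates within distance $\sqrt T$ therefore contribute $o(1)$. Taking $m=2$ and $\phi=1$ shows in particular that the long times are w.h.p. at least $\sqrt T$ apart.

For the remaining tuples, the conditioning only deletes the jumps in those intervals. Up to an error that tends to zero in probability uniformly, the $i$-th mark is determined by the jumps within distance $\sqrt T/3$ of $s_i$. The marks are thus asymptotically independent. Each has the limit law of $(-n+E,\Xi_1)$, where $E\sim\operatorname{Exp}(\lambda)$ is independent of $\Xi_1$. Hence
$$c_m(T)\to\Big(\int\phi\,d\pi_n\Big)^m,\qquad\pi_n=\lambda^2e^{-\lambda x}\mathbb 1_{\{x>-n\}}dx\otimes\operatorname{Law}(\Xi_1).$$
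Moreover, $|c_m(T)|\le(\lambda e^{\lambda n}\sup|\phi|)^m$. Summing $c_m(T)/m!$ over $m\geq0$ gives
$$\mathbb E\prod_{\tau\text{ long}}\big(1+\phi(x_\tau,\Sigma_\tau)\big)\to\exp\int\phi\,d\pi_n .$$
So the marks converge in distribution to a Poisson process with the finite intensity $\pi_n$.

**The signal during long gaps.** Given $\Theta_0>b$, the mean of $\|\Sigma_{-t}\|$ is at most $Ce^{-c(b-t)_+}$ for $t\ge0$. Hence
$$\mathbb E\int_{\rm late}|F_s|^2ds=e^{\lambda n}\,\mathbb E[|F_0|^2\mid\Theta_0>b]\to0 .$$
The marks are tight, so we may replace $Y$ by $Z$ in (16).

The process $Z$ is stationary and independent of $L$, and the long times are w.h.p. $\sqrt T$ apart. Truncate the integral defining $Z$ at distance $\sqrt T/3$ in the past. Given $L$, this makes the pieces of $Z$ in (16) independent, at a cost that vanishes in $L^2$. By continuity in the marks, (16) converges in distribution to
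$$\mathcal S_n[H]=\sum_{k:\,x_k>-n}\int_{-n}^{x_k}\big|\Xi_k^{-1/2}e^{sV}\Pi_+HZ_s^{(k)}\big|^2ds .$$

**Removing the truncation.** The expected number of points $x_k$ above $s$ is $\lambda e^{-\lambda s}$, and $\mathbb E\|\Xi_1^{-1}\|<\infty$. So $\mathbb E(\mathcal S[H]-\mathcal S_n[H])\le C\epsilon_n$, and $\mathcal S$ is finite. Letting $T\to\infty$ and then $n\to\infty$, and using (15), we obtain $\int_0^T|f_s^+|^2ds\xrightarrow{\mathcal D}\mathcal S[H]$.

The cross term $\int_0^T(f^-_s)^\top f^+_s\,ds$ is bounded in absolute value by
$$\|f^-\|_{L^2}\|f^+\mathbb 1_{\rm early}\|_{L^2}+\|f^-\mathbb 1_{\rm late}\|_{L^2}\|f^+\|_{L^2}.$$
By (14) and (15), this vanishes in probability in the same double limit. The convergence to $\mathcal G_\infty$ follows.

Finally, fix one of the points, say $x_1$. If $\mathcal G_\infty[H]=0$, then $\Pi_-H=0$ and $\Pi_+HZ_s^{(1)}=0$ for almost every $s<x_1$. By ergodicity and Assumption 2, the matrix $\int_{x_1-t}^{x_1}Z^{(1)}_s(Z^{(1)}_s)^\top ds$ is almost surely positive definite for large $t$. Hence $\Pi_+H=0$, and so $H=0$. ∎
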